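\documentclass[conference,10pt]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{framed}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}

\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}

\begin{document}

\title{A Short Proof of Capacity and Delay Scaling for Broadcast under IID Mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit all-to-all broadcast among $N$ nodes that choose cells of area $a_N=\Theta(N^{-\alpha})$ independently and uniformly in every slot. Talak, Karaman, and Modiano showed that centrally scheduled first-come-first-serve (FCFS) flooding is nearly optimal in both rate and delay for this model. Their proof uses Markov evolving graphs, concentration inequalities, and three ranges of $\alpha$. We replace it by one second moment computation. If the nodes in each cell repeatedly average a set of numbers, then a node that has missed the packet keeps its initial number, while the sum of squares decays geometrically in mean. It follows that flooding lasts longer than $t$ slots with probability at most $N^2(1+Na_N/2)^{-t}$, for every cell size. This recovers their scaling laws for FCFS flooding and removes the $\log\log N$ gaps for $0<\alpha<1$, where rate $\Theta(1/N)$ and constant delay are achieved together. For $\alpha\geq1$ the $\log N$ gap in rate remains.
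\end{abstract}

\section{Introduction}
\label{sec:intro}
We consider the rate and delay with which every node of a mobile wireless network can send its packets to all the other nodes. Such traffic arises, for instance, when aerial vehicles must keep each other informed of their positions. Talak, Karaman, and Modiano~\cite{tkm} studied the question in a cell partitioned network with independent and identically distributed (IID) mobility. There are $N$ nodes, each cell carries one transmission per slot, and all nodes are placed afresh in every slot. With cells of area $a_N=\Theta(N^{-\alpha})$, the network is called \emph{dense} if $0<\alpha<1$ and \emph{sparse} if $\alpha\geq1$.

The main result of~\cite{tkm} is that flooding the packets one at a time, oldest first, comes close to the best rate and the best delay simultaneously. Its substance is a bound on the time $T_N$ needed to flood one packet~\cite[Theorem~6]{tkm}. With probability $1-O(1/N)$, this time is $O(N^{\alpha-1}\log N)$ in a sparse network and $O(\log\log N)$ in a dense one. A queueing formula then gives the rate and delay~\cite[Theorem~7]{tkm}.

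We prove the single inequality
\begin{equation}
\label{eq:main}
\prob{T_N>t}\leq N^2\left(1+\frac{Na_N}{2}\right)^{-t},
\end{equation}
for every $N\geq2$, every number of cells, and every integer $t\geq0$. Give the source the number $N-1$ and every other node the number $-1$. In each slot, replace the numbers in each cell by their average. A node without the packet still holds $-1$, so the sum of squares is at least $1$ until flooding ends. By symmetry, the mean of this sum falls by a factor of at least $1+Na_N/2$ in each slot. Markov's inequality then gives~\eqref{eq:main}.

The full argument is Lemma~\ref{lem:avg} and Theorem~\ref{thm:tail}. It has no phases and no cases, and it needs no concentration bound. It also gives more than~\cite{tkm}: in a dense network the flooding time is $O(1)$, so the scheme is order optimal in both rate and delay. Table~\ref{tbl:results} lists the results. We prove all of its entries, including the two limits. The only outside result we use is the mean waiting time of an M/G/1 queue.

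\begin{table}
\caption{Scaling of Rate and Average Delay for $a_N=\Theta(N^{-\alpha})$}
\label{tbl:results}
\centering
\renewcommand{\arraystretch}{1.4}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{cccc}
\hline
 & Limit & FCFS in~\cite{tkm} & FCFS here\\
\hline
\textbf{Rate} & (Theorem~\ref{thm:capacity}) & & (Theorem~\ref{thm:fcfs})\\
$\alpha\geq1$ & $\frac{1}{N^{\alpha}}$ & $\frac{1}{N^{\alpha}\log N}$ & $\frac{1}{N^{\alpha}\log N}$\\
$0<\alpha<1$ & $\frac1N$ & $\frac{1}{N\log\log N}$ & $\frac1N$\\
\hline
\textbf{Delay} & (Theorem~\ref{thm:delay}) & & (Theorem~\ref{thm:fcfs})\\
$\alpha\geq1$ & $N^{\alpha-1}\log N$ & $N^{\alpha-1}\log N$ & $N^{\alpha-1}\log N$\\
$0<\alpha<1$ & $1$ & $\log\log N$ & $1$\\
\hline
\end{tabular}
\end{table}

\subsection{Previous Work}
The model goes back to Neely and Modiano~\cite{neely}, who analyzed flooding and the resulting queue when the number of cells is proportional to $N$. The only proof we know of the broadcast result for all $\alpha>0$ is the one in~\cite{tkm}. It starts from an expansion bound for Markov evolving graphs~\cite{meg} and derives two further flooding bounds. It then treats $0<\alpha<1$, $1\leq\alpha<2$, and $\alpha\geq2$ separately, using tail estimates for binomial variables and for sums of geometric variables.

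Two steps in the arXiv version of that proof need care. The number of new receivers in a slot is taken to be binomial, although receptions are independent only given the cells of the current holders. Also, expansion is estimated for one fixed set of each size, while the cited bound asks for all sets, and a union of whole cells has no outside neighbors. Neither step occurs in our proof.

Flooding times of order $\log N/\log(1+Np)$ are known for edge-Markovian graphs, in which distinct edges appear independently with probability $p$~\cite{edge}. Our edges are dependent, since each cell forms a clique. The general bound of~\cite{cst} allows dependent edges but carries a factor $\log^2N$.

Our method comes from the study of gossip averaging. Boyd, Ghosh, Prabhakar, and Shah~\cite{boyd} bound the mean square error of random averaging through the expected averaging matrix. Exact decay rates are known when a random pair~\cite[Proposition~2.1]{cdsz} or a random block~\cite[Proposition~2.1]{cqs} is averaged in each step. Lemma~\ref{lem:avg} is the corresponding computation for a random partition. The idea of bounding a spreading time through an averaging process is also known: Guo and Sun~\cite{guosun} use it for rumor spreading on a fixed graph. What we add is the application of these ideas to the cell model, an estimate of the decay rate that serves all cell sizes at once, and the resulting tight bounds for dense networks.

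The counting arguments of Section~\ref{sec:limits} and the reduction to a queue in Section~\ref{sec:fcfs} follow~\cite{tkm} and are included for completeness. We do not revisit the single-hop scheme of~\cite{tkm}, or its auxiliary bounds for general evolving graphs.

\subsection{Organization}
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:limits} gives the limits on rate and delay. Section~\ref{sec:avg} contains the averaging lemma, from which Section~\ref{sec:flood} derives the flooding time. Section~\ref{sec:fcfs} treats FCFS flooding, and Section~\ref{sec:conclusion} concludes.

\section{System Model}
\label{sec:model}
There are $N\geq2$ nodes and $C\geq1$ cells, each of area $a_N=1/C$. Time is divided into slots of unit length. In every slot, each node occupies a uniformly random cell, independently of the other nodes and of the other slots. At most one node per cell transmits. It sends one uncoded packet that it held at the start of the slot, and all other nodes in that cell receive it.

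New packets reach the nodes as independent Poisson processes of rate $\lambda$, independent of the positions. A packet is \emph{delivered} once all $N$ nodes have it, and its \emph{delay} is the time from arrival to delivery. The \emph{average delay} $\overline D$ is the long-run average of the expected delays of the packets. A rate $\lambda$ is \emph{achievable} if some scheme keeps the expected number of undelivered packets bounded over time. The \emph{capacity} is the supremum of the achievable rates.

Order notation refers to $N\to\infty$ with $a_N=\Theta(N^{-\alpha})$ for a fixed $\alpha>0$. This includes the choice $a_N=cN^{-\alpha}$ of~\cite{tkm}. Implied constants may depend on $\alpha$ and on the constants in this relation. Explicit inequalities hold for all $N$ and $C$.

The relevant time scale is
\begin{equation}
\label{eq:L}
L_N=\frac{\log N}{\log(1+Na_N)}=
\begin{cases}
\Theta(N^{\alpha-1}\log N) & \text{if }\alpha\geq1,\\
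\Theta(1) & \text{if }0<\alpha<1.
\end{cases}
\end{equation}
Indeed, $\log(1+Na_N)$ is $\Theta(Na_N)$ when $Na_N$ is bounded, and is $\Theta(\log N)$ when $\alpha<1$. Since $1+Na_N\leq N^2$, we always have $L_N\geq1/2$.

\section{Limits on Capacity and Delay}
\label{sec:limits}

\subsection{Capacity}
The rate is limited by the number of receptions that a slot can hold.

\begin{framed}
\begin{theorem}
\label{thm:capacity}
Every achievable rate satisfies
\begin{equation}
\label{eq:cap}
\lambda\leq\frac{1-(1-a_N)^{N-1}}{N-1}\leq\min\left\{\frac1{N-1},\,a_N\right\}.
\end{equation}
Thus $\lambda=O(N^{-\alpha})$ if $\alpha\geq1$, and $\lambda=O(1/N)$ if $0<\alpha<1$.
\end{theorem}
\end{framed}

\begin{IEEEproof}
A node receives at most one packet in a slot, and only if it is not alone in its cell. The latter event has probability $q=1-(1-a_N)^{N-1}\leq\min\{1,(N-1)a_N\}$. So $t$ slots contain at most $Nqt$ receptions on average. At an achievable rate, the expected number of packets delivered in these slots is $N\lambda t$ minus a quantity bounded in $t$. Each of them needs $N-1$ receptions. Dividing by $t$ and letting $t\to\infty$ gives $N(N-1)\lambda\leq Nq$.
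\end{IEEEproof}

In~\cite[Theorem~1]{tkm} the first bound in~\eqref{eq:cap} has an extra factor $1/2$, which does not affect the scaling. That factor cannot hold for all $N$ and $C$. With one cell, every $\lambda<1/N$ is achievable, and $1/N>1/(2(N-1))$ for $N\geq3$.

\subsection{Minimum Delay}
No packet can spread faster than it does under the following rule.

\begin{framed}
\underline{Flooding one packet}: Initially only the source holds the packet. In each slot, in every cell that contains a holder, one holder transmits it.
\end{framed}

Let $I_t$ be the set of holders after $t$ slots. Then $I_0$ consists of the source, and $I_t$ consists of all nodes whose cell in slot $t$ contains a member of $I_{t-1}$. The \emph{flooding time} is $T_N=\min\{t:|I_t|=N\}$. Its law does not depend on the source.

\begin{framed}
\begin{theorem}
\label{thm:delay}
Every scheme that delivers all packets has
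\begin{equation}
\overline D\geq\expect{T_N}\geq L_N/7.
\end{equation}
\end{theorem}
\end{framed}

\begin{IEEEproof}
Fix a packet and count slots from the first one that begins after its arrival. By induction, its holders after $t$ slots under any scheme lie in the set $I_t$ built from the same positions. These positions are independent of the arrival, so its expected delay is at least $\expect{T_N}$.

A given node meets $(N-1)a_N$ others per slot on average. Hence $\expect{|I_t|\mid I_{t-1}}\leq(1+Na_N)|I_{t-1}|$, and Markov's inequality gives
\[
\prob{T_N\leq t}=\prob{|I_t|\geq N}\leq(1+Na_N)^t/N.
\]
At $t=\lfloor L_N/2\rfloor$ the right side is at most $N^{-1/2}$. As $T_N$ is an integer, $\expect{T_N}\geq(1-N^{-1/2})L_N/2\geq L_N/7$.
\end{IEEEproof}

\section{Averaging within Cells}
\label{sec:avg}
Consider one slot, and let $n_i$ be the number of nodes in the cell of node $i$, counting $i$ itself. Define the random $N\times N$ matrix $A$ by
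\[
A_{ij}=\begin{cases}1/n_i & \text{if $i$ and $j$ are in the same cell},\\ 0 & \text{otherwise}.\end{cases}
\]
For $y\in\mathbb R^N$, the vector $Ay$ is obtained by replacing the entries in each cell by their average. In particular, $Ay$ and $y$ have the same sum. We write $\|y\|^2=\sum_iy_i^2$.

\begin{framed}
\begin{lemma}
\label{lem:avg}
If $y\in\mathbb R^N$ is fixed and $\sum_iy_i=0$, then
\begin{equation}
\expect{\|Ay\|^2}\leq\frac{\|y\|^2}{1+Na_N/2}.
\end{equation}
\end{lemma}
\end{framed}

\begin{IEEEproof}
Summing over the occupied cells $B$, viewed as sets of nodes, we have
\[
\|Ay\|^2=\sum_B\frac1{|B|}\Big(\sum_{i\in B}y_i\Big)^2=\sum_{i,j}A_{ij}y_iy_j.
\]
By symmetry, all diagonal entries of $A$ have the same mean $d$, and all other entries have the same mean $b$. With $\theta=d-b$,
\[
\expect{\|Ay\|^2}=\theta\|y\|^2+b\Big(\sum_iy_i\Big)^2=\theta\|y\|^2.
\]

To bound $\theta$, let $m\geq1$ count the nodes other than node~$2$ in the cell of node~$1$. Node~$2$ joins this cell with probability $a_N$, independently of $m$. Since $m+1\leq2m$ and $m\leq n_1$,
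\[
b=a_N\,\expect{\frac1{m+1}}\geq\frac{a_N}2\,\expect{\frac1{n_1}}=\frac{a_N}2\,d\geq\frac{a_N}2\,\theta.
\]
Each row of $A$ sums to one, so
\[
1=d+(N-1)b=\theta+Nb\geq\theta\,(1+Na_N/2),
\]
which is the required bound on $\theta$.
\end{IEEEproof}

\section{Flooding Time under IID Mobility}
\label{sec:flood}
We now run the averaging alongside the flooding, with the same node positions. The averaging is only a tool of the proof, and the nodes do not carry it out.

\begin{framed}
\begin{theorem}
\label{thm:tail}
For all $N\geq2$, $C\geq1$, and integers $t\geq0$,
\[
\prob{T_N>t}\leq N^2\,(1+Na_N/2)^{-t}.
\]
\end{theorem}
\end{framed}

\begin{IEEEproof}
Let $y(0)$ equal $N-1$ at the source and $-1$ elsewhere. Put $y(t)=A(t)y(t-1)$, where $A(t)$ is the averaging matrix of slot $t$. Every $y(t)$ has sum zero, and $\|y(0)\|^2=N(N-1)$.

We claim that $y_i(t)=-1$ whenever $i\notin I_t$. This is true for $t=0$. If $t\geq1$ and $i\notin I_t$, then the cell of $i$ in slot $t$ contains no member of $I_{t-1}$. By induction, all the numbers averaged in that cell equal $-1$, and the claim follows.

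Therefore $T_N>t$ implies $\|y(t)\|^2\geq1$. Since $A(t)$ is independent of $y(t-1)$, Markov's inequality and $t$ applications of Lemma~\ref{lem:avg} give
\[
\prob{T_N>t}\leq\expect{\|y(t)\|^2}\leq\frac{N(N-1)}{(1+Na_N/2)^{t}},
\]
as required.
\end{IEEEproof}

The scaling laws follow by choosing $t$. Let $U_N^*=\lceil6L_N\rceil$. Since $L_N\geq1/2$, we have $U_N^*\leq8L_N$.

\begin{framed}
\begin{theorem}
\label{thm:flood}
With probability at least $1-1/N$,
\begin{equation}
T_N\leq U_N^*=
\begin{cases}
O(N^{\alpha-1}\log N) & \text{if }\alpha\geq1,\\
O(1) & \text{if }0<\alpha<1.
\end{cases}
\end{equation}
Moreover, $\expect{T_N}\leq2U_N^*$ and $\expect{T_N^2}\leq6(U_N^*)^2$.
\end{theorem}
\end{framed}

\begin{IEEEproof}
From $(1+x/2)^2\geq1+x$ we get
\[
(1+Na_N/2)^{U_N^*}\geq(1+Na_N)^{3L_N}=N^3.
\]
So Theorem~\ref{thm:tail} gives $\prob{T_N>kU_N^*}\leq N^{2-3k}\leq N^{-k}$ for every integer $k\geq1$. The case $k=1$, with~\eqref{eq:L}, is the first statement. Next, $G=\lceil T_N/U_N^*\rceil$ satisfies $\prob{G>k}\leq2^{-k}$ for all $k\geq0$. Hence $\expect G\leq\sum_{k\geq0}2^{-k}=2$ and $\expect{G^2}\leq\sum_{k\geq0}(2k+1)2^{-k}=6$.
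\end{IEEEproof}

Theorem~\ref{thm:flood} contains~\cite[Theorem~6]{tkm}, with $O(1)$ in place of $O(\log\log N)$. Together with Theorem~\ref{thm:delay}, it shows that $\expect{T_N}=\Theta(L_N)$ for every $\alpha>0$.

\section{FCFS Flooding}
\label{sec:fcfs}
The scheme of~\cite{tkm} devotes the whole network to one packet for a fixed number of slots, and so it may drop a packet. We analyze it together with a variant that drops nothing, to which Theorems~\ref{thm:capacity} and~\ref{thm:delay} apply as stated. Both need a scheduler that knows the oldest waiting packet. The variant must also know when a packet has been delivered.

\begin{framed}
\underline{FCFS flooding}: If no packet is in service at the start of a slot, begin flooding the oldest waiting packet, if there is one. End its service by one of two rules.
\begin{enumerate}
\item \emph{Fixed duration}: stop after $U_N$ slots, and drop the packet if it has not been delivered.
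\item \emph{Run to completion}: stop when the packet has been delivered.
\end{enumerate}
\end{framed}

We use the Pollaczek--Khinchine formula with vacations~\cite[Section~3.5.1]{data_nets}. Consider an FCFS queue with Poisson arrivals of rate $\Lambda$ and IID service times $S$, independent of the arrivals, with $\expect{S^2}<\infty$. Suppose the server pauses for one time unit whenever it finds the queue empty. If $\rho=\Lambda\expect S<1$, then the queue is stable, with bounded mean length, and the mean wait before service is
\begin{equation}
\label{eq:pk}
W=\frac{\rho}{2(1-\rho)}\,\frac{\expect{S^2}}{\expect S}+\frac12.
\end{equation}

\begin{framed}
\begin{theorem}
\label{thm:fcfs}
Fix $\rho\in(0,1)$.
\begin{enumerate}
\item Let $U_N$ be an integer with $\prob{T_N>U_N}\leq1/N$, for example any integer $U_N\geq U_N^*$. At rate $\lambda=\rho/(NU_N)$, the fixed duration scheme is stable and drops each packet with probability at most $1/N$. The delivered packets have average delay $\Theta(U_N)$.
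\item The run to completion scheme achieves the rate $\lambda=\rho/(N\expect{T_N})$ with average delay $\Theta(L_N)$.
\end{enumerate}
With $U_N=U_N^*$, both schemes have delay $\Theta(L_N)$ at rate
\begin{equation}
\lambda=\begin{cases}
\Theta\big(1/(N^{\alpha}\log N)\big) & \text{if }\alpha\geq1,\\
\Theta(1/N) & \text{if }0<\alpha<1.
\end{cases}
\end{equation}
The implied constants may also depend on $\rho$.
\end{theorem}
\end{framed}

\begin{IEEEproof}
The packets form one Poisson stream of rate $\Lambda=N\lambda$, and an idle slot is a pause of unit length. The positions from the start of a service onward are independent of the earlier positions and of all arrivals. Each service is therefore a fresh copy of the flooding process, and~\eqref{eq:pk} applies under both rules.

Under the first rule $S=U_N$, so the load is $\rho$ and $W=\Theta(U_N)$. A packet is dropped with probability $\prob{T_N>U_N}\leq1/N$, independently of its wait. The average delay of the delivered packets thus lies between $W$ and $W+U_N$.

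Under the second rule $S$ has the law of $T_N$, and the load is again $\rho$. By Theorems~\ref{thm:delay} and~\ref{thm:flood}, $\expect S=\Theta(L_N)$ and $\expect{S^2}=O(L_N^2)$. Hence $\overline D=W+\expect S=\Theta(L_N)$.

With $U_N=U_N^*$, both rates are $\Theta(1/(NL_N))$, and~\eqref{eq:L} gives the last statement.
\end{IEEEproof}

Part~1 contains~\cite[Theorem~7]{tkm}. That theorem takes $U_N$ to be a sufficiently large multiple of $N^{\alpha-1}\log N$ in a sparse network, and a multiple of $\log\log N$ in a dense one. Both choices are at least $U_N^*$ for large $N$. They give the middle column of results in Table~\ref{tbl:results}, and the choice $U_N=U_N^*$ gives the last column.

\section{Conclusion}
\label{sec:conclusion}
We bounded the flooding time under IID mobility by the mean square decay of averaging within cells. One inequality, valid for all cell sizes, yields the rate and delay laws of~\cite{tkm} for FCFS flooding. It also shows that a dense network has capacity $\Theta(1/N)$, and that a rate of this order can be sustained with constant average delay.

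In a sparse network the delay of FCFS flooding is order optimal, but its rate is a factor $\Theta(\log N)$ below the upper bound. Since $\expect{T_N}=\Theta(L_N)$, a finer analysis of the same scheme cannot close this gap. Doing so would require several packets to be in transit at once.

\end{document}
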